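**A SHORT PROOF OF THE CALMNESS CRITERION FOR L-SUBSMOOTH MULTIFUNCTIONS**

Claude

*Autonomous unpublished manuscript*

**Abstract.** By an elementary iteration and one separation of convex sets, we prove the theorem of Zheng and Ng that a closed L-subsmooth multifunction between Banach spaces is calm if a uniform inclusion between Clarke normal cones and coderivatives holds near the reference point. The proof gives the original constant, covers the weakly L-subsmooth version, and invokes no variational principle or subdifferential calculus. Their necessary condition in Banach spaces is also obtained by separation. For the variant with Fréchet normals in Asplund spaces, we use in addition Fabian's fuzzy sum rule.

**Key words.** calmness, L-subsmoothness, metric subregularity, normal cone, drop theorem

**AMS subject classifications.** 49J52, 90C31, 46B20

## 1. Introduction.

Calmness is a one-point Lipschitz property of solution maps, closely tied to error bounds and exact penalization. A multifunction $M:Y\rightrightarrows X$ between Banach spaces is called calm at a point $(\bar y,\bar x)$ of its graph when, for some $\eta,\delta>0$,

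$$d(x,M(\bar y))\le\eta\|y-\bar y\|\quad\forall y\in B(\bar y,\delta),\ \forall x\in M(y)\cap B(\bar x,\delta).\tag{1.1}$$

The infimum of such $\eta$ is the modulus of calmness $\eta(M;\bar y,\bar x)$, with $\inf\emptyset=+\infty$.

Dual conditions for (1.1) were given by Henrion and Outrata [8] for special classes of multifunctions and by Zheng and Ng [13] for closed convex ones. Building on the subsmooth sets of Aussel, Daniilidis, and Thibault [2], Zheng and Ng [15] then introduced L-subsmooth multifunctions. Their main result [15, Theorem 4.4] says that a closed multifunction $M$ which is L-subsmooth at $(\bar y,\bar x)$ is calm there, with modulus at most $\eta$, provided that

$$N_c(M(\bar y),u)\cap B_{X^*}\subset\eta D_c^*M^{-1}(u,\bar y)(B_{Y^*})$$

at all boundary points $u$ of $M(\bar y)$ near $\bar x$ (the notation is explained in section 2).

The difficulty is that $x$ may have no nearest point in $M(\bar y)$. In [15] this is overcome by quoting the approximate projection theorem of [14], which rests on Ekeland's variational principle and the sum rule for Clarke subdifferentials. Huang, He, and Wei [9] rely on the same theorem in their extension to constrained generalized equations, and it can also be recovered from the nonconvex separation results of [16]. Closest to our approach is a version for contingent cones due to Shen, Yao, and Zheng [11, Theorem 4.1], which Wei, Théra, and Yao [12] apply to error bounds.

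In this paper we prove [15, Theorem 4.4] in full from the definitions, the completeness of $X$, and the separation theorem for convex sets. The idea is to step from a point of $M(\bar y)$ toward $x$, return to $M(\bar y)$, and repeat. Two triangle inequalities show that this process must meet a point at which the segment toward $x$ leaves the set at a definite rate. Separating the tangent cone at that point from a ball gives the normal that is needed.

In section 3, we first obtain the necessary condition [15, Theorem 4.2] by separation. We then prove the main theorem in section 3.2, which can be read directly after section 2. In section 4, we deduce the variant for Asplund spaces [15, Theorem 4.8], using a fuzzy sum rule as the earlier proof does. These theorems are due to Zheng and Ng; our contribution is the shorter route to the Banach space results.

## 2. Preliminaries.

All spaces are real Banach spaces. We write $B(x,r)$ for an open ball, $B_{X^*}$ for the closed unit ball of the dual of $X$, and $\mathrm{bd}(A)$ for the boundary of $A$.

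Let $A\subset X$ be closed and $a\in A$. The Clarke tangent cone $T_c(A,a)$ consists of those $h$ such that, whenever $a_n\to a$ in $A$ and $t_n\to0^+$, there are $h_n\to h$ with $a_n+t_nh_n\in A$. In particular,

$$h\in T_c(A,a)\ \Longrightarrow\ a+\tfrac1n h_n\in A\ \text{ for some sequence } h_n\to h.\tag{2.1}$$

This cone contains $0$ and is convex. Indeed, for $h,k\in T_c(A,a)$, apply the definition first to $h$ and $a_n$, and then to $k$ and $a_n+t_nh_n$; this gives $h+k\in T_c(A,a)$. The Clarke normal cone is

$$N_c(A,a):=\{x^*\in X^*:\ \langle x^*,h\rangle\le0\ \ \forall h\in T_c(A,a)\}.$$

For $\varepsilon\ge0$, let $\hat N_\varepsilon(A,a)$ be the set of $x^*$ such that $\langle x^*,z-a\rangle\le\varepsilon\|z-a\|+o(\|z-a\|)$ as $z\to a$ in $A$. The Fréchet normal cone is $\hat N(A,a):=\hat N_0(A,a)$. The Mordukhovich normal cone $N(A,a)$ consists of the weak\* limits of sequences $x_n^*\in\hat N_{\varepsilon_n}(A,a_n)$ with $a_n\to a$ in $A$ and $\varepsilon_n\to0^+$.

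From now on, $M:Y\rightrightarrows X$ has closed graph $\mathrm{Gr}(M)$, a point $(\bar y,\bar x)\in\mathrm{Gr}(M)$ is fixed, and

$$S:=M(\bar y).$$

For $u\in S$, the Clarke coderivative of $M^{-1}$ is given by

$$D_c^*M^{-1}(u,\bar y)(v^*):=\{u^*\in X^*:\ (-v^*,u^*)\in N_c(\mathrm{Gr}(M),(\bar y,u))\}.$$

Hence, for $\eta>0$,

$$u^*\in\eta D_c^*M^{-1}(u,\bar y)(B_{Y^*})\iff(v^*,u^*)\in N_c(\mathrm{Gr}(M),(\bar y,u))\ \text{ for some } v^*\in\eta B_{Y^*}.\tag{2.2}$$

Replacing $N_c$ by $N$ defines the coderivative $D^*M^{-1}$, for which the analogue of (2.2) holds.

DEFINITION 2.1 (see [15, Definition 3.2]). *The multifunction $M$ is L-subsmooth at $(\bar y,\bar x)$ if to each $\varepsilon>0$ there corresponds $r>0$ such that*

$$\langle v^*,y-\bar y\rangle+\langle u^*,x-u\rangle\le\varepsilon(\|y-\bar y\|+\|x-u\|)\tag{2.3}$$

*for all $u\in S\cap B(\bar x,r)$, all $(v^*,u^*)\in N_c(\mathrm{Gr}(M),(\bar y,u))\cap(B_{Y^*}\times B_{X^*})$, and all $(y,x)\in\mathrm{Gr}(M)$ with $\|y-\bar y\|+\|x-\bar x\|<r$. It is weakly L-subsmooth there if this holds with $N$ in place of $N_c$.*

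The only result quoted in section 3 is the separation theorem: if $K$ and $U$ are disjoint nonempty convex sets and $U$ is open, then some continuous linear functional is strictly larger at each point of $U$ than its supremum over $K$. When $K$ is a cone containing $0$, that supremum is $0$.

## 3. Dual conditions for calmness.

### 3.1. A necessary condition for calmness.

We begin with [15, Theorem 4.2], which requires no subsmoothness.

THEOREM 3.1. *If (1.1) holds with constants $\eta,\delta>0$, then*

$$\hat N(S,u)\cap B_{X^*}\subset\eta D_c^*M^{-1}(u,\bar y)(B_{Y^*})\quad\forall u\in S\cap B(\bar x,\delta).\tag{3.1}$$

*Proof.* Fix $u\in S\cap B(\bar x,\delta)$ and $u^*\in\hat N(S,u)\cap B_{X^*}$, and put $T:=T_c(\mathrm{Gr}(M),(\bar y,u))$. Given $(k,h)\in T$, take $(k_n,h_n)\to(k,h)$ as in (2.1). By (1.1), for large $n$ there is $z_n\in S$ with

$$\|h_n-n(z_n-u)\|\le\eta\|k_n\|+\tfrac1n.$$

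The sequence $n(z_n-u)$ is bounded, so $\limsup_n\langle u^*,n(z_n-u)\rangle\le0$. Since $\|u^*\|\le 1$, we get $\langle u^*,h\rangle\le\eta\|k\|$.

Thus, in $Y\times\mathbb R$, the convex cone $K:=\{(k,\langle u^*,h\rangle):(k,h)\in T\}$ misses the open convex set $U:=\{(k,s):s>\eta\|k\|\}$. Take $(v^*,\alpha)$ nonpositive on $K$ and positive on $U$. As $(0,1)\in U$, we may assume $\alpha=1$. Positivity on $U$ then gives $\|v^*\|\le\eta$, and nonpositivity on $K$ gives $(v^*,u^*)\in N_c(\mathrm{Gr}(M),(\bar y,u))$. Now apply (2.2). ∎

### 3.2. A sufficient condition for L-subsmooth multifunctions.

The main theorem [15, Theorem 4.4] reads as follows.

THEOREM 3.2. *Let $M$ be L-subsmooth at $(\bar y,\bar x)$, and let $\eta,\delta>0$ satisfy*

$$N_c(S,u)\cap B_{X^*}\subset\eta D_c^*M^{-1}(u,\bar y)(B_{Y^*})\quad\forall u\in\mathrm{bd}(S)\cap B(\bar x,\delta).\tag{3.2}$$

*Then to each $\varepsilon\in(0,\frac1{1+\eta})$ there corresponds $\delta_\varepsilon>0$ such that*

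$$d(x,S)\le\frac{\eta+(1+\eta)\varepsilon}{1-(1+\eta)\varepsilon}\|y-\bar y\|\quad\forall y\in B(\bar y,\delta_\varepsilon),\ \forall x\in M(y)\cap B(\bar x,\delta_\varepsilon).\tag{3.3}$$

*In particular, $M$ is calm at $(\bar y,\bar x)$. The same is true if $M$ is weakly L-subsmooth at $(\bar y,\bar x)$ and (3.2) holds with $D^*$ in place of $D_c^*$.*

The proof uses one lemma, which involves only distances.

LEMMA 3.3. *Let $A\subset X$ be closed, $a\in A$, $x\in X$, and $0<\rho<d(x,A)$. Then some $u\in A$ with $\|x-u\|\le\|x-a\|$ satisfies*

$$d(u+t(x-u),A)\ge\rho t\quad\forall t\in(0,1].\tag{3.4}$$

*Proof.* Call $t\in(0,1]$ a *step* for $u$ if $d(u+t(x-u),A)<\rho t$, and suppose that every $u\in A$ with $\|x-u\|\le\|x-a\|$ has a step. Put $u_0:=a$. Given $u_n$, choose a step $t_n$ for $u_n$ larger than half the supremum of its steps, and then $u_{n+1}\in A$ within distance $\rho t_n$ of $u_n+t_n(x-u_n)$. By the triangle inequality,

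$$\|x-u_{n+1}\|\le(1-t_n)\|x-u_n\|+\rho t_n\le\|x-u_n\|-(d(x,A)-\rho)\,t_n,$$

$$\|u_{n+1}-u_n\|\le(\|x-a\|+\rho)\,t_n.$$

The first line shows that the construction continues and that $\sum t_n<\infty$. By the second, $u_n$ converges to some $u\in A$, and $\|x-u\|\le\|x-a\|$. Let $t$ be a step for $u$. Since the inequality defining a step is strict, $t$ is also a step for $u_n$ when $n$ is large. Then $t_n>t/2$ for all large $n$, contradicting $\sum t_n<\infty$. ∎

*Proof of Theorem 3.2.* Put $\sigma:=(1+\eta)\varepsilon<1$, take $r\in(0,\delta]$ as in Definition 2.1, and set $\delta_\varepsilon:=r/2$. Let $y\in B(\bar y,\delta_\varepsilon)$ and $x\in M(y)\cap B(\bar x,\delta_\varepsilon)$; we may assume $x\notin S$. Take any $\rho\in(0,d(x,S))$ and any $a\in S$ with $\|x-a\|\le\|x-\bar x\|$. Let $u$ be given by Lemma 3.3 with $A=S$. Then $\|u-\bar x\|\le2\|x-\bar x\|<r$, and $u\in\mathrm{bd}(S)$ by (3.4).

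For $h\in T_c(S,u)$, take $h_n$ as in (2.1). Then (3.4) with $t=1/n$ gives $\|x-u-h_n\|\ge\rho$, so $\|x-u-h\|\ge\rho$. Hence the convex cone $T_c(S,u)$ misses the ball $B(x-u,\rho)$. Separating them, we obtain $u^*\in N_c(S,u)$ with

$$\|u^*\|=1\quad\text{and}\quad\rho\le\langle u^*,x-u\rangle.$$

By (3.2) and (2.2), there is $v^*\in\eta B_{Y^*}$ such that $(v^*,u^*)$ is normal to $\mathrm{Gr}(M)$ at $(\bar y,u)$. Here "normal" refers to $N_c$ in the L-subsmooth case and to $N$ in the weak case. In either case (2.3) applies to $(v^*,u^*)/(1+\eta)$ and yields

$$\langle u^*,x-u\rangle\le(\eta+\sigma)\|y-\bar y\|+\sigma\|x-u\|.\tag{3.5}$$

Therefore

$$\rho\le(\eta+\sigma)\|y-\bar y\|+\sigma\|x-a\|.\tag{3.6}$$

Letting both $\rho$ and $\|x-a\|$ tend to $d(x,S)$ gives $(1-\sigma)\,d(x,S)\le(\eta+\sigma)\|y-\bar y\|$, which is (3.3). ∎

*Remark 3.1.* The conclusion of Lemma 3.3 is a form of Daneš's drop theorem [4], whose equivalence with Ekeland's principle is discussed in [5]. Steps of the kind used above occur in Altman's method of contractor directions [1], and nearly maximal choices occur in the usual proof of Ekeland's principle [6]. In the present argument, the openness of the step condition takes the place of the partial order and the nested sets of that proof. The bound on the distance from $x-u$ to the tangent cone corresponds to [11, Theorem 4.1] (see also [12, Lemma 2.1]), and (3.5) is derived as in [15].

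*Remark 3.2.* Some argument like Lemma 3.3 is to be expected in any proof, because Theorem 3.2 contains the Bishop–Phelps theorem on the density of support points [3]. To see this, let $C\subset X$ be closed and convex, let $\bar x\in\mathrm{bd}(C)$, and, adapting [15, Remark 4.2], put $M(y):=\{x:d(x,C)^2\le y\}$ for $y\in\mathbb R$. The graph is closed and convex, so $M$ is L-subsmooth at $(0,\bar x)$. Taking $y=d(x,C)^2$ with $x\notin C$ and $x\to\bar x$ shows that $M$ is not calm there. Thus (3.2) fails for every $\delta$, and so $C$ has nonzero normals at points arbitrarily near $\bar x$.

## 4. Calmness in Asplund spaces.

A Banach space is Asplund if each continuous convex function on it is Fréchet differentiable on a dense set. In such a space, (3.2) need only be assumed for Fréchet normals [15, Theorem 4.8]. Lemma 3.3 gives this variant as well, once separation is replaced by the following special case of Fabian's fuzzy sum rule [7] (see [10, Theorem 2.33]).

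LEMMA 4.1. *Let $X$ be Asplund, $A\subset X$ closed, and $\phi:X\to\mathbb R$ convex and Lipschitz. Let $u\in A$ be a local minimizer of $\phi$ on $A$. Then for each $\lambda>0$ there are $u'\in A\cap B(u,\lambda)$, $u^*\in\hat N(A,u')$, and a subgradient $z^*$ of $\phi$ at some $z\in B(u,\lambda)$ such that $\|u^*+z^*\|\le\lambda$.*

THEOREM 4.2. *If $X$ is Asplund, then both versions of Theorem 3.2 remain valid when $N_c(S,u)$ is replaced by $\hat N(S,u)$ in (3.2).*

*Proof.* Choose $\sigma,r,\delta_\varepsilon,y,x,\rho,a,u$ as in the first paragraph of the proof of Theorem 3.2. It suffices to prove (3.6). Put $w:=x-u$, so that $\|w\|>\rho$, and define

$$\phi(z):=\inf_{t\ge0}\big(\|z-u-tw\|-\rho t\big)\quad\forall z\in X.$$

The expression in parentheses is jointly convex in $(z,t)$ and is at least $t(\|w\|-\rho)-\|z-u\|$. Hence $\phi$ is finite, convex, and 1-Lipschitz, and $\phi(u)=0$. If $z\in S$ and $\|z-u\|\le\|w\|-\rho$, then the expression is nonnegative: for $t\le1$ by (3.4), and for $t\ge1$ by the lower bound just given. So $u$ is a local minimizer of $\phi$ on $S$. Moreover, replacing $t$ by $t+1$ shows that $\phi(z+w)\le\phi(z)-\rho$ for all $z$. Every subgradient $z^*$ of $\phi$ therefore satisfies $\|z^*\|\le1$ and $\langle z^*,w\rangle\le-\rho$.

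Apply Lemma 4.1 with $\lambda=1/n$ and divide the resulting normal by $1+1/n$. This gives $u_n\to u$ in $S$ and $u_n^*\in\hat N(S,u_n)\cap B_{X^*}$ with

$$\liminf_{n\to\infty}\,\langle u_n^*,x-u_n\rangle\ge\rho.$$

For large $n$ we have $u_n\in B(\bar x,r)$ and $u_n^*\ne0$, whence $u_n\in\mathrm{bd}(S)$. The derivation of (3.5) thus applies to $(u_n,u_n^*)$, and letting $n\to\infty$ gives (3.6). ∎

Combining Theorem 3.1 with Theorem 4.2, in which we let $\varepsilon\to0^+$, we recover an exact formula for the modulus.

COROLLARY 4.3. *If $X$ is Asplund and $M$ is L-subsmooth at $(\bar y,\bar x)$, then*

$$\eta(M;\bar y,\bar x)=\inf\{\eta>0:\ (3.1)\text{ holds for some }\delta>0\}.$$

## REFERENCES

[1] M. ALTMAN, *Contractor directions, directional contractors and directional contractions for solving equations*, Pacific J. Math., 62 (1976), pp. 1–18.

[2] D. AUSSEL, A. DANIILIDIS, AND L. THIBAULT, *Subsmooth sets: Functional characterizations and related concepts*, Trans. Amer. Math. Soc., 357 (2005), pp. 1275–1301.

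[3] E. BISHOP AND R. R. PHELPS, *The support functionals of a convex set*, in Convexity, Proc. Sympos. Pure Math. 7, AMS, Providence, RI, 1963, pp. 27–35.

[4] J. DANEŠ, *A geometric theorem useful in nonlinear functional analysis*, Boll. Un. Mat. Ital. (4), 6 (1972), pp. 369–375.

[5] J. DANEŠ, *Equivalence of some geometric and related results of nonlinear functional analysis*, Comment. Math. Univ. Carolin., 26 (1985), pp. 443–454.

[6] I. EKELAND, *Nonconvex minimization problems*, Bull. Amer. Math. Soc. (N.S.), 1 (1979), pp. 443–474.

[7] M. FABIAN, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys., 30 (1989), no. 2, pp. 51–56.

[8] R. HENRION AND J. OUTRATA, *A subdifferential condition for calmness of multifunctions*, J. Math. Anal. Appl., 258 (2001), pp. 110–130.

[9] L. HUANG, Q. HE, AND Z. WEI, *BCQ and strong BCQ for nonconvex generalized equations with applications to metric subregularity*, arXiv:1502.06317, 2015.

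[10] B. S. MORDUKHOVICH, *Variational Analysis and Generalized Differentiation. I. Basic Theory*, Springer-Verlag, Berlin, 2006.

[11] Z. SHEN, J.-C. YAO, AND X. Y. ZHENG, *Calmness and the Abadie CQ for multifunctions and linear regularity for a collection of closed sets*, SIAM J. Optim., 29 (2019), pp. 2291–2319.

[12] Z. WEI, M. THÉRA, AND J.-C. YAO, *Primal characterizations of error bounds for composite-convex inequalities*, arXiv:2210.00307, 2022.

[13] X. Y. ZHENG AND K. F. NG, *Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces*, SIAM J. Optim., 18 (2007), pp. 437–460.

[14] X. Y. ZHENG AND K. F. NG, *Linear regularity for a collection of subsmooth sets in Banach spaces*, SIAM J. Optim., 19 (2008), pp. 62–76.

[15] X. Y. ZHENG AND K. F. NG, *Calmness for L-subsmooth multifunctions in Banach spaces*, SIAM J. Optim., 19 (2009), pp. 1648–1673.

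[16] X. Y. ZHENG AND K. F. NG, *A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization*, SIAM J. Optim., 21 (2011), pp. 886–911.
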